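# Consistency of Maximum Likelihood for Clusterwise Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a single linear regression with fixed covariates, least squares is consistent exactly when the smallest eigenvalue of $\mathbf X'\mathbf X$ diverges. This paper gives the corresponding criterion for maximum likelihood in finite mixtures of Gaussian linear regressions with intercept. The covariate sequence is arbitrary, and the only restriction on the parameters is a positive lower bound for the variances. Global maximum likelihood with the correct number of clusters is consistent in probability for every such mixture if and only if
$$\frac{1}{\log\log n}\sum_{i\le n}\prod_l\min\{1,(a_l'x_i)^2\}\to\infty$$
for every finite list of nonzero vectors $a_l$. For BIC, given an upper bound on the number of clusters, $\log\log n$ is replaced by $\log n$.

The main step is to show that the maximal log-likelihood ratio is $O_P(\log\log n)$ for every design and every fixed number of fitted clusters. There are identifiable designs on which maximum likelihood fails although a constrained version is consistent.

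**Keywords:** Switching regression; Mixture model; Fixed covariates; Likelihood ratio; Hartigan's phenomenon; Number of clusters

## 1. Introduction

In clusterwise linear regression each observation follows one of several linear regressions, and it is not recorded which one. This paper determines the covariate sequences for which maximum likelihood (ML) recovers these regressions. I use the mixture model with fixed covariates, which is Model 1 of Hennig (2000).

**Model 1.** The *design* is a nonrandom sequence $x_1,x_2,\ldots\in\mathbb R^p\times\{1\}$. The observations $Y_1,Y_2,\ldots$ are independent, and $Y_i$ has density
$$f_J(x_i,y)=\int\varphi_{x_i'\beta,\sigma^2}(y)\,dJ(\beta,\sigma^2).$$
Here $\varphi_{\mu,\sigma^2}$ is the Gaussian density and $J$ is a distribution with finite support $S(J)\subset\mathbb R^{p+1}\times[1,\infty)$.

The atoms of $J$ are called clusters and their masses proportions. Some restriction on the variances is needed to keep the likelihood bounded. Any known positive lower bound can be turned into 1 by rescaling.

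For one cluster, consistency is equivalent to divergence of the smallest eigenvalue of $\sum_{i\le n}x_ix_i'$ (Anderson and Taylor 1976; Lai, Robbins, and Wei 1979). For several clusters, Kiefer (1978) and DeSarbo and Cron (1988) gave consistency arguments for ML. Hennig (2000) showed that these cannot hold as stated, because identifiability may fail if the covariates lie on few hyperplanes. He asked how far a design must stay from such configurations to allow consistent estimation.

Among later results, Do, Do, and Nguyen (2025) obtain convergence rates for i.i.d. covariates and compact parameter sets. Jiang and Guntuboyina (2021) bound the Hellinger error of a nonparametric ML-estimator with a common variance, also for bounded fixed designs, losing powers of $\log n$. I know of no necessary and sufficient condition for the consistency of ML.

A difficulty is present even without covariates. Hartigan (1985) found that the likelihood ratio of an overfitted Gaussian mixture diverges if the means are unrestricted. Its order is $\log\log n$ when two components are fitted to one (Bickel and Chernoff 1993; Liu and Shao 2004; Hall and Stewart 2005). For more components, Gassiat and van Handel (2013) treat location mixtures with bounded or slowly growing parameter sets. Rates without logarithmic factors are known for location mixtures on compact parameter sets (Doss, Wu, Yang, and Zhou 2023; Zhang and Volgushev 2026).

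Section 2 proves the upper bound $\log\log n$ for any fixed number of clusters, unrestricted regression parameters, unequal variances and all designs. To my knowledge this is new even for $p=0$. Section 3 shows that Hartigan's phenomenon also decides consistency when the number of clusters is *correctly* specified. Section 4 treats an unknown number of clusters.

I use the following notation. Let $d=p+1$, and let $e$ be the last unit vector of $\mathbb R^d$, so that $e'x_i=1$. The set of mixing distributions with at most $k$ clusters is $\Omega_k$. Its subset with all proportions at least $\eta$ and all variances at most $1/\eta$ is $\Omega_{k,\eta}$. The true distribution $J_0$ has exactly $s$ clusters $(\beta_j,\sigma_j^2)$ with proportions $\pi_j$, and $f_0=f_{J_0}$. Put
$$\ell_n(J)=\sum_{i\le n}\log f_J(x_i,Y_i),\qquad \Lambda_n(J)=\ell_n(J)-\ell_n(J_0),$$
$$h_i^2(J)=\int\left(\sqrt{f_J(x_i,y)}-\sqrt{f_0(x_i,y)}\right)^2dy,\qquad H_n^2(J)=\sum_{i\le n}h_i^2(J).$$

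**Definition 1.1.** *An ML-estimator over a set of mixing distributions is any estimator with values in that set whose log-likelihood is within 1 of the supremum. It is consistent if it converges weakly to $J_0$ in probability.*

**Definition 1.2.** *A list is a finite nonempty sequence $\mathbf a=(a_1,\ldots,a_m)$ of nonzero vectors of $\mathbb R^d$, repetitions allowed. Its excitation is*
$$\mathcal E_n(\mathbf a)=\sum_{i\le n}\prod_{l=1}^m\min\{1,(a_l'x_i)^2\}.$$

The excitation is a weighted count of the design points outside $m$ hyperplanes. The identifiability condition of Hennig (2000, Corollary 2.3) says that every excitation is eventually positive. The eigenvalue condition for one regression says that the excitation diverges for every list of length one.

## 2. The Likelihood Ratio

Constants $c,C>0$ may depend on $p$, $k$, $J_0$ and, where it occurs, $\eta$. They never depend on $n$ or on the design.

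**Theorem 2.1.** *In Model 1, for every design, every $k$ and $n\ge8$, with probability at least $1-C/\log n$,*
$$\Lambda_n(J)\le C\log\log n-\tfrac1{16}H_n^2(J)\qquad\text{for all }J\in\Omega_k.$$

All proofs are in the Appendix. The diverging term disappears if small proportions and large variances are excluded. The regression parameters may remain unrestricted.

**Theorem 2.2.** *In Model 1, for every design, all $k$, $n$, $\eta>0$ and $t\ge1$, with probability at least $1-Ce^{-t}$,*
$$\Lambda_n(J)\le Ct-\tfrac1{16}H_n^2(J)\qquad\text{for all }J\in\Omega_{k,\eta}.$$

Without this exclusion, one spare cluster attains the order of Theorem 2.1, whatever the design.

**Proposition 2.3.** *Suppose that the clusters of $J_0$ have a common variance. For every design and all sufficiently large $n$, with probability at least $1-(\log n)^{-1/200}$,*
$$\sup_{J\in\Omega_{s+1}}\Lambda_n(J)\ge\tfrac1{100}\log\log n.$$

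## 3. Known Number of Clusters

**Example 3.1.** Let $p=1$. Most design points equal $(0,1)$, but $r_n$ of the first $n$ are exceptional, where $r_n\to\infty$. The exceptional points are $(t_1,1),(t_2,1),\ldots$, with $(t_j)$ equidistributed in $[0,1]$. All finite mixtures are identifiable, and a single regression can be estimated consistently.

Now suppose that two true clusters differ only in their slope. They coincide at the ordinary design points, so merging them loses log-likelihood of order $r_n$. The merger frees one cluster, which can gain order $\log\log n$ by fitting the extreme residuals. This suggests that ML prefers the wrong fit if $r_n$ is small.

The main result shows that, taken over all mixtures, this comparison gives the exact condition.

**Theorem 3.2.** *In Model 1, the following are equivalent for every design.*

(i) *For every $s$ and every $J_0$ with exactly $s$ clusters, ML-estimators over $\Omega_s$ are consistent.*

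(ii) *$\mathcal E_n(\mathbf a)/\log\log n\to\infty$ for every list $\mathbf a$.*

*More precisely, there is a number $m(s)$, depending only on $s$, such that (ii) for lists of length $m(s)$ implies consistency at every $J_0$ with $s$ clusters.*

*If (ii) fails for a list of length $m$, there is a $J_0$ with $s\le2^m+1$ clusters and a neighborhood of $J_0$ that every ML-estimator over $\Omega_s$ avoids with probability tending to one along a subsequence.*

A lower bound on the proportions, a constraint of the kind used by Hathaway (1985), removes the threshold.

**Corollary 3.3.** *Suppose that $\mathcal E_n(\mathbf a)\to\infty$ for every list, and that $J_0\in\Omega_k$ has all proportions at least $\eta>0$. Then ML-estimators over the members of $\Omega_k$ with all proportions at least $\eta$ are consistent.*

**Example 3.1. Continued.** By equidistribution, every excitation is eventually at least a positive multiple of $r_n$. The excitation of the single vector $(1,0)$ is at most $r_n$. Hence ML is consistent for all mixtures if and only if $r_n/\log\log n\to\infty$. Otherwise it fails at a mixture with at most three clusters, while Corollary 3.3 still applies.

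**Example 3.4.** Let $x_i=(t_i,1)$. Condition (ii) holds for the time trend $t_i=i$ and for $t_i=1/\log(i+1)$. It fails for $t_i=i^{-\alpha}$ with any $\alpha>0$, although a single regression is estimated consistently if $\alpha\le1/2$.

## 4. Unknown Number of Clusters

Given an upper bound $k$ and numbers $w_n>0$, let $\tilde J_n$ maximize $\ell_n(J)-w_n|S(J)|$ over $\Omega_k$ to within 1. For BIC, $w_n$ is a constant multiple of $\log n$. Keribin (2000) studies such estimators for i.i.d. data and compact parameter sets.

**Theorem 4.1.** *In Model 1, let $w_n/\log\log n\to\infty$. The following are equivalent for every design.*

(i) *For every $k$ and every $J_0\in\Omega_k$, $\tilde J_n$ is consistent and $P(|S(\tilde J_n)|=s)\to1$.*

(ii) *$\mathcal E_n(\mathbf a)/w_n\to\infty$ for every list $\mathbf a$.*

One may also fit too many clusters without a penalty. Define
$$\underline{\mathcal E}_n(k,m)=\min_{|a_1|=\cdots=|a_k|=1}\ \sum_{i\le n}\prod_{l=1}^k\min\{1,(a_l'x_i)^2\}^m .$$

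**Corollary 4.2.** *For each $k$ there is an $m$ such that $\underline{\mathcal E}_n(k,m)/\log\log n\to\infty$ implies the consistency of ML-estimators over $\Omega_k$ at every $J_0\in\Omega_k$.*

For example, take a finite set of covariate points that cannot be covered by $k$ hyperplanes. This is the identifiability condition of Hennig (2000, Theorem 2.2). By compactness of the unit sphere, Corollary 4.2 applies if the number of replications of each of these points grows faster than $\log\log n$.

## 5. Conclusion

For the class of all finite mixtures, the design conditions differ only in the growth required of the excitation. Divergence suffices for ML with proportions bounded below. Ordinary ML needs exactly growth beyond $\log\log n$, and BIC needs exactly growth beyond $\log n$. Neither bounded covariates nor a compact parameter set is required.

The results concern global maximizers and convergence in probability. They say nothing about local maxima found by the EM algorithm, and they rely on proportions that do not vary with the covariates. For a fixed $s$, the necessary and the sufficient list lengths in Theorem 3.2 differ, and I have not determined the best value of $m(s)$. The condition of Corollary 4.2 is only shown to be sufficient.

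## Appendix

Write $Z_i=(x_i,Y_i)$. Note that $f_J\le1$. If a cluster of $J$ with proportion $\pi$ has, at $x_i$, at least half of its mass outside a set $B$, then
$$h_i^2(J)\ge\pi/4-\int_{B^c}f_0(x_i,y)\,dy.\tag{1}$$
This follows by passing to the partition $\{B,B^c\}$ and using $(a-b)^2\ge a^2/2-b^2$.

Besides symmetrization, contraction, Dudley's integral and Sauer's lemma, I use three published results.

* A family of sets definable in $(\mathbb R,+,\cdot,<,\exp)$ has finite Vapnik–Chervonenkis (VC) dimension (Wilkie 1996; Laskowski 1992). This covers all families built below from the $f_J$ with $J\in\Omega_k$.
* Suppose that a class of functions has envelope $G$ and subgraphs of VC dimension $V$. For any finite measure and $0<t\le\|G\|_2$, it has a $t$-net in $L^2$ of size at most $(C\|G\|_2/t)^C$, where $C$ depends only on $V$ (van der Vaart and Wellner 1996, Theorem 2.6.7).
* Let $u,v$ be continuous semialgebraic functions on a compact semialgebraic set, with $u=0$ only where $v=0$. Then $|u|\ge c|v|^A$ for some $c>0$ and $A\in\mathbb N$ (Łojasiewicz's inequality; Bochnak, Coste, and Roy 1998, Corollary 2.6.7).

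For $\mathcal J\subseteq\Omega_k$ put $\mathcal J(\delta)=\{J\in\mathcal J:H_n(J)\le\delta\}$ and
$$W(\mathcal J)=\sum_{i\le n}\mathbb E\min\{U(Z_i)^2,U(Z_i)^{1/2}\},\qquad\text{where } U=\sup_{J\in\mathcal J}|f_J/f_0-1|.$$
Since $U\le1+1/f_0$, each summand is at most $1+\int\sqrt{f_0}\,dy\le C$.

The idea of replacing $\log n$ by the logarithm of the size of a local envelope is due to Alexander (1987) and Giné and Koltchinskii (2006). Part d) of the next proof uses a large ghost sample as in Devroye (1982).

**Lemma A.1.** *Let $A\ge2$ and $\gamma\ge1$, and suppose that $W(\mathcal J(\delta))\le(A\delta)^\gamma$ for all $\delta\ge1$. Then, with probability at least $1-C/A$,*
$$\Lambda_n(J)\le C\log A-H_n^2(J)/16\qquad\text{for all }J\in\mathcal J.$$
*Here $C$ may also depend on $\gamma$.*

**Proof.** a) *Preparation.* By continuity, $\mathcal J$ may be taken countable. Put
$$g_J=\log\frac{f_J+f_0}{2f_0},\qquad\|w\|^2=\sum_i\mathbb Ew(Z_i)^2,\qquad\mathbb G(w)=\sum_i\big(w(Z_i)-\mathbb Ew(Z_i)\big).$$
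Concavity gives $\Lambda_n(J)\le2\sum_ig_J(Z_i)$. The quantity $\bar h_i^2=\mathbb E(e^{g_J(Z_i)/2}-1)^2$ is the squared Hellinger distance between $(f_J+f_0)/2$ and $f_0$. It lies between $h_i^2/16$ and $h_i^2$. Also $\mathbb Eg_J(Z_i)\le2\mathbb E(e^{g_J(Z_i)/2}-1)=-\bar h_i^2$. Hence
$$\Lambda_n(J)\le2\mathbb G(g_J)-H_n^2(J)/8.$$

Fix $\delta\ge1$ and let $N=\lceil(A\delta)^\gamma\rceil$. I show that, with probability at least $1-C/N$,
$$\sup_{J\in\mathcal J(\delta)}\mathbb G(g_J)\le C\big(\delta\sqrt{\log N}+\log N\big).\tag{2}$$
The right side is at most $\delta^2/128+C\log A$. The lemma then follows by a union bound over $\delta=1,2,4,\ldots$, using for each $J$ the least such $\delta\ge H_n(J)$.

Let $U$ belong to $\mathcal J(\delta)$ and put $G=\log(1+U)$. Then $|g_J|\le G$ and $\|G\|^2\le CN$. By Markov's inequality, $\max_iU(Z_i)\le N^4$ except with probability $1/N$. In that case
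$$\max_iG(Z_i)\le5\log N.\tag{3}$$

b) *A net.* The functions $g_J$, $J\in\mathcal J(\delta)$, contain an $N^{-5}$-net for $\|\cdot\|$ of size at most $N^C$. For $g\ge-\log2$ and $0\le\lambda\le1$,
$$e^{\lambda g}-1-\lambda g\le C\lambda^2(e^{g/2}-1)^2.$$
Thus $\mathbb Ee^{\lambda\mathbb G(g_J)}\le e^{C\lambda^2\delta^2}$, and a union bound gives (2) on the net.

It remains to bound $\mathbb G(w)$ for the differences $w=g_J-g_{J'}$ with $\|w\|\le N^{-5}$. Let $w^\flat$ be $w$ clipped to $[-N^{-4},N^{-4}]$.

c) *The clipped part.* With independent random signs $\xi_i$, put
$$T=\mathbb E\sup_w\Big|\sum_i\xi_iw^\flat(Z_i)\Big|,\qquad D^2=\sup_w\sum_iw^\flat(Z_i)^2,\qquad\hat G^2=\sum_iG(Z_i)^2.$$
Given the data, Dudley's integral is at most $C\int_0^D(\hat G/t)^{1/2}dt=2C(D\hat G)^{1/2}$. Hence $T^4\le CN\,\mathbb ED^2$. Symmetrization and contraction give $\mathbb ED^2\le N^{-10}+8N^{-4}T$. Therefore $T\le C/N$. By symmetrization and Markov's inequality, $\sup_w|\mathbb G(w^\flat)|\le1$ except with probability $C/N$.

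d) *The excess.* We have $\sum_i\mathbb E|w-w^\flat|(Z_i)\le N^4\|w\|^2\le1$. The sets $\{|w|>N^{-4}\}$ have bounded VC dimension $V$. Each has an expected number of at most $N^{-2}$ sample points, and all lie in $\{2G>N^{-4}\}$.

Add $N-1$ independent copies of the sample. If one of these sets contains at least $12V+1$ original points, then with conditional probability at least $1/2$ it contains no added point.

Except with probability $C/N$, at most $N^{11}$ pooled points lie in $\{2G>N^{-4}\}$. The sets then have at most $N^{12V}$ traces on the pooled sample. Given the unordered pooled values at each $i$, a trace with at least $12V+1$ points consists only of original points with probability at most $N^{-12V-1}$.

Consequently, except with probability $C/N$, every $w$ differs from $w^\flat$ at no more than $12V$ observations. By (3), $\mathbb G(w-w^\flat)\le C\log N$. This proves (2). ∎

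The next lemma deals with unbounded designs. Its peeling of the design resembles the sensitivity bounds of Varadarajan and Xiao (2012).

**Lemma A.2.** *Let $M\in\mathbb N$ and $\rho>0$. Call $\beta$ admissible if $\min_j|x_i'(\beta-\beta_j)|>\rho$ for at most $M$ indices $i\le n$. There are sets $O\subseteq\{1,\ldots,n\}$ and $\mathcal B\subset\mathbb R^d$ with $|O|\le2dM$ and $|\mathcal B|\le2s^d$ such that every admissible $\beta$ has a $b\in\mathcal B$ with*
$$|x_i'(\beta-b)|\le2d\rho\qquad\text{for all }i\le n,\ i\notin O.$$
*If $M\ge n$, then $O$ contains all indices.*

**Proof.** Among $x_1,\ldots,x_n$, choose a basis of their span with maximal absolute determinant. By Cramer's rule, all other points are combinations of this *layer* with coefficients in $[-1,1]$. Remove the layer and repeat, $2M$ times in all. Let $O$ consist of the removed indices. If the design is exhausted, there is nothing more to prove.

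Otherwise, for admissible $\beta$, at least $M$ layers have at each of their points some $j$ with $|x_i'(\beta-\beta_j)|\le\rho$. Call such a layer, together with such a choice of labels $j$, a signature of $\beta$. There are at most $2Ms^d$ possible signatures.

Let $\mathcal B$ be a maximal family of admissible vectors with pairwise disjoint sets of signatures. Then $|\mathcal B|\le2s^d$, and each admissible $\beta$ shares a signature with some $b\in\mathcal B$. On that layer $|x_i'(\beta-b)|\le2\rho$, which gives the claim outside $O$. ∎

**Proof of Theorem 2.1.** By Lemma A.1 with $A=\log n$, it suffices to show that $W(\Omega_k(\delta))\le(\delta\log n)^C$ for $\delta\ge1$.

a) *Truncation.* Let $B_i=\{y:\min_j|y-x_i'\beta_j|\le R\}$. Here $R=C\sqrt{\log n}\ge1$ is chosen so that $\int_{B_i^c}(f_0+\sqrt{f_0})\,dy\le1/n$. The complements of the $B_i$ contribute at most 1 to $W$.

b) *Location of the clusters.* Let $(\beta,\sigma^2)$ be a cluster of $J\in\Omega_k(\delta)$ with proportion $\pi$. Call it remote at $i$ if at least half of its mass at $x_i$ lies outside $B_i$. By (1), it is remote at no more than $8\delta^2/\pi$ indices.

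If it is not remote at $i$, then $\sigma\le2sR$, because $B_i$ has length at most $2sR$. Moreover, its mean is then within $\sigma$ of $B_i$, so that $\min_j|x_i'(\beta-\beta_j)|\le3sR$.

Let $M$ be the least power of two with $M\ge\min\{8\delta^2/\pi,n\}$. Then $\pi\le16\delta^2/M$, and $M$ has at most $C\log n$ possible values. Apply Lemma A.2 with $\rho=3sR$ to get $O_M$ and $\mathcal B_M$. Either $O_M$ contains all indices, or $\sigma\le2sR$ and some $b\in\mathcal B_M$ satisfies $|x_i'(\beta-b)|\le6dsR$ outside $O_M$.

c) *A linear space of small dimension.* For $i\in O_M$, the cluster contributes at most $16\delta^2/M$ to $f_J$.

Let $i\notin O_M$, and let $C_1$ be a large constant. If $|y-x_i'b|>C_1R^2$, the density of the cluster is at most $n^{-2}$. Otherwise its exponent is at most $CR^4$ in absolute value. By Taylor's formula, the density is then within $n^{-2}$ of a polynomial in $(x_i,y)$ of degree at most $CR^4$.

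Let $\mathcal V$ be spanned by $f_0$ and the functions
$$1(i\notin O_M)\,1(|y-x_i'b|\le C_1R^2)\,P(x_i,y),$$
for all $M$, all $b\in\mathcal B_M$ and all polynomials $P$ of that degree. Its dimension is $D\le(\log n)^C$. For every $J\in\Omega_k(\delta)$ there is a $q_J\in\mathcal V$ with
$$|f_J-f_0-q_J|\le r,\qquad\text{where } r(i)=n^{-2}+k\sum_M\frac{16\delta^2}{M}1(i\in O_M).$$

d) *The envelope.* Put
$$Q(q)=\sum_i\int_{B_i}\frac{q^2}{f_0+|q|}\,dy.$$
This functional is increasing in $|q|$, and $Q(q_1+\cdots+q_L)\le L\sum_lQ(q_l)$. Furthermore,
$$Q(f_J-f_0)\le4\delta^2,\qquad Q(r)\le\sum_i2sR\,r(i)\le C\delta^2\log^2n.$$
Hence $Q(q_J)\le C\delta^2\log^2n$.

In particular, the $q_J$ form a bounded set in a finite-dimensional space of functions on the $B_i$, taken modulo null sets. Choose among them a basis $q_1,q_2,\ldots$ of their span whose absolute determinant is at least half the supremum. Every $q_J$ has coefficients in $[-2,2]$ in this basis. Therefore $f_0U\le r+2\sum_l|q_l|$ on the $B_i$.

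Since $\min\{U^2,U^{1/2}\}\le2U^2/(1+U)$, it follows that
$$W(\Omega_k(\delta))\le1+2Q(f_0U)\le CD^2\delta^2\log^2n.\qquad ∎$$

For Theorem 2.2 the polynomial approximation is replaced by finitely many moments. Moments serve a similar purpose for location mixtures in Doss et al. (2023). The elimination of Gaussian terms by differential operators, used here and in Lemma A.4, also appears in Liu and Moitra (2021).

**Lemma A.3.** *Let $F$ be a real linear combination of at most $K$ Gaussian densities with means in $[-A,A]$ and variances in $[1,v]$, where $v\le A$. Put $|F|_*=\max_{0\le l\le2^K}|\int y^lF(y)\,dy|$. Then, with $C=C(K,A)$,*
$$|F(y)|\le C|F|_*\,e^{C|y|-y^2/(2v)},\qquad|F|_*\le C\|F\|_2.$$

**Proof.** Consider $\Phi=\sum_{j\le K}P_je^{q_j}$, where the $P_j$ are polynomials of degree less than $r$ and $q_j(t)=\alpha_jt-\gamma_jt^2$. Assume $\alpha_j\in\mathbb C$, $|\alpha_j|\le A$ and $0<\gamma\le\gamma_j\le A$. I claim that for real $t$, with $C=C(K,A,r)$,
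$$|\Phi(t)|\le Ce^{C|t|-\gamma t^2}\max_{l<r(2^K-1)}|\Phi^{(l)}(0)|.\tag{4}$$

Use induction on $K$, the empty sum being trivial. The function $\Psi=(\partial-q_K')^r\Phi=e^{q_K}\partial^r(e^{-q_K}\Phi)$ has $K-1$ terms, with polynomials of degree less than $2r$. Its derivatives at 0 are controlled by those of $\Phi$ up to $r$ orders higher. By Taylor's formula,
$$\Phi(t)=e^{q_K(t)}P(t)+\int_0^t\frac{(t-u)^{r-1}}{(r-1)!}\,e^{q_K(t)-q_K(u)}\Psi(u)\,du,$$
where $P$ is the Taylor polynomial of $e^{-q_K}\Phi$ of degree $r-1$ at 0. In the integral, $|e^{q_K(t)-q_K(u)}|\le e^{A|t|-\gamma(t^2-u^2)}$. Inserting the induction hypothesis for $\Psi$ proves (4).

Apply (4) with $r=1$ and $\gamma=1/2$ to the Fourier transform of $F$. Fourier inversion gives $|F^{(l)}(0)|\le C|F|_*$ for $l\le2^K$. Now (4), applied to $F$ itself with $\gamma=1/(2v)$, gives the first assertion.

For the second, split the moment integrals at $|y|=T$. For large $T$ the first assertion gives $|F|_*\le C_T\|F\|_2+|F|_*/2$. ∎

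**Proof of Theorem 2.2.** By Lemma A.1 with $A=e^t$, it suffices to show that $W(\Omega_{k,\eta}(\delta))\le C\delta^2$ for $\delta\ge1$.

a) *Preparation.* By (1) there is a constant $\rho$ such that $h_i^2(J)\ge\eta/8$ whenever a cluster of $J\in\Omega_{k,\eta}$ has $\min_j|x_i'(\beta-\beta_j)|>\rho$. Apply Lemma A.2 with $M=\lceil8\delta^2/\eta\rceil$. The indices in $O$ contribute at most $C\delta^2$.

Split $\Omega_{k,\eta}(\delta)$ into boundedly many subfamilies, according to the number of clusters and the vectors $b_1,b_2,\ldots\in\mathcal B$ attached to them. Since $W$ is subadditive, it suffices to treat one subfamily.

b) *Grouping.* For $i\notin O$, call the numbers $x_i'b_l$ and $x_i'\beta_j$ centers. There are at most $K=k+s$ of them, and they do not depend on $J$. Every cluster mean is within $2d\rho$ of its center.

Take constants $1=A_1<A_2<\cdots$ with $A_{r+1}>2A_r$, to be specified below. For each $i$ there is an $r\le K^2$ such that no distance between centers lies in $(A_r,A_{r+1}]$. The centers thus form groups $\Gamma$ of diameter at most $A_r$ and mutual distance more than $A_{r+1}$. With $o_\Gamma$ the first center in $\Gamma$, collect the corresponding terms to write
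$$f_J(x_i,y)-f_0(x_i,y)=\sum_\Gamma F_\Gamma(y-o_\Gamma).$$

By Lemma A.3, $|F_\Gamma(y)|\le C_r\|F_\Gamma\|_2e^{-cy^2}$, where $C_r$ depends on $A_r$ but not on $A_{r+1}$. Choose $A_{r+1}$ so large that distinct summands have $L^2$ inner product at most $\|F_\Gamma\|_2\|F_{\Gamma'}\|_2/(2K)$ in absolute value. Then
$$\sum_\Gamma|F_\Gamma|_*^2\le C\sum_\Gamma\|F_\Gamma\|_2^2\le2C\|f_J-f_0\|_2^2\le8Ch_i^2(J).\tag{5}$$

c) *Summation over the design.* Among indices with the same grouping, each moment of $F_\Gamma$ is a polynomial in $x_i$ of degree at most $2^K$, with coefficients depending on $J$. For any $D$-dimensional space of functions $P$ on a finite set, an orthonormal basis shows that
$$\sum_i\sup\Big\{P(i)^2:\sum_{i'}P(i')^2\le1\Big\}=D.$$
There are boundedly many groupings. Hence, by (5), the numbers $\Delta_i=\sup_J\max_\Gamma|F_\Gamma|_*$ satisfy $\sum_{i\notin O}\Delta_i^2\le C\delta^2$.

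d) *Contribution of one index.* It remains to show that an index $i\notin O$ contributes at most $C\Delta_i^2$ to $W$. This is clear if $\Delta_i\ge c_0$ for a fixed constant $c_0>0$.

If $c_0$ is small and $\Delta_i<c_0$, every group contains a true cluster, by comparison of the zeroth moments. Let $v_\Gamma$ be the largest true variance in $\Gamma$. For small $c_0$, all fitted variances in $\Gamma$ are at most $3v_\Gamma/2$. Otherwise compactness and Lemma A.3 would give an identically vanishing combination of Gaussian densities in which a density of variance at least $3v_\Gamma/2$ has coefficient at least $\eta$. This contradicts their linear independence.

Lemma A.3 now gives
$$\sup_J|F_\Gamma(y)|\le C\Delta_ie^{C|y|-y^2/(3v_\Gamma)},$$
whereas $f_0(x_i,o_\Gamma+y)\ge ce^{-C|y|-y^2/(2v_\Gamma)}$. Therefore $\mathbb EU(Z_i)^2\le C\Delta_i^2$. ∎

**Proof of Proposition 2.3.** The added cluster will have the common variance, so by rescaling I may take this to be 1. Write $\varphi=\varphi_{0,1}$. Some true cluster, say the first, has the largest mean at no fewer than $n/s$ of the design points. With $z=y-x_i'\beta_1$, put
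$$v_{i\theta}=\varphi(z-\theta)/f_0(x_i,y),\qquad u_{i\theta}=v_{i\theta}-1,$$
evaluated at $y=Y_i$. Then $\mathbb Eu_{i\theta}=0$. Since $f_0\ge\pi_1\varphi(z)$,
$$\mathbb Ev_{i\theta}v_{i\theta'}\le Ce^{\theta\theta'},\qquad\mathbb Ev_{i\theta}^3\le Ce^{3\theta^2}.$$
Where the first mean is largest, $f_0\le\varphi(z)$ for $z\ge0$, so that $\mathbb Ev_{i\theta}^2\ge e^{\theta^2}/2$ for $\theta>0$. Hence $V_\theta=\sum_i\mathbb Eu_{i\theta}^2\ge cne^{\theta^2}$ for large $\theta$.

Let $K=\lfloor(\log n)^{1/6}\rfloor$ and $\tau=\frac12\log K$. For $\theta\in\{K,2K,\ldots,K^2\}$ put
$$\lambda_\theta=(\tau/V_\theta)^{1/2},\qquad L_\theta=\prod_i(1+\lambda_\theta u_{i\theta}).$$
For large $n$, $L_\theta$ is the likelihood ratio of $(1-\lambda_\theta)J_0+\lambda_\theta\delta_{(\beta_1+\theta e,1)}\in\Omega_{s+1}$. The moment bounds give
$$\mathbb EL_\theta=1,\qquad\mathbb EL_\theta^2\le K^{1/2},\qquad\mathbb EL_\theta L_{\theta'}\le\exp(C\tau e^{-K^2/2})\quad(\theta\ne\theta').$$
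By Chebyshev's inequality, the average of the $L_\theta$ is at least $1/2$ except with probability $8K^{-1/2}$.

For $x\ge-1$ we have $\sqrt{1+x}\le1+x/2-x^2/8+x^3/16$. Also $\lambda_\theta^3\sum_i\mathbb E|u_{i\theta}|^3\le C\tau^{3/2}n^{-1/2}e^{3K^4}\to0$. Thus $\mathbb E\sqrt{L_\theta}\le2e^{-\tau/8}=2K^{-1/16}$. So the average of the $\sqrt{L_\theta}$ is at most $K^{-1/32}$ except with probability $2K^{-1/32}$.

The ratio of the two averages is at most $\max_\theta\sqrt{L_\theta}$. Hence $\max_\theta\log L_\theta\ge\frac1{16}\log K-\log4$ outside the two exceptional events. This implies the assertion for large $n$. ∎

The next two lemmas relate $H_n$ to the excitation. Distances between pairs $\theta=(\mu,\sigma^2)$ are taken in the maximum norm.

**Lemma A.4.** *Let $f,f^\circ$ be univariate Gaussian mixtures with at most $K$ components in total, all of variance at least 1. Let $f^\circ$ give weight at least $\pi$ to $\theta_0=(\mu_0,v_0)$. Suppose that $f$ gives weight at most $\pi-\epsilon$ to the parameters at distance less than $\Delta$ from $\theta_0$, where $\epsilon>0$ and $0<\Delta\le1$. Then*
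$$\|f-f^\circ\|_1\ge c\Delta^m,$$
*where $m=m(K)\in\mathbb N$ and $c=c(K,\epsilon,v_0)>0$.*

**Proof.** a) *Distance from a span.* Translate so that $\mu_0=0$. Let $F=\varphi_{\theta_0}-\sum_{j\le K}c_j\varphi_{\theta_j}$, with arbitrary real $c_j$ and with $\theta_j=(\mu_j,v_j)$ at distance at least $\rho\in(0,1]$ from $\theta_0$. I show that
$$\|F\|_1\ge c\rho^A,\qquad A=A(K)\in\mathbb N.\tag{6}$$

Put $\Phi(t)=e^{v_0t^2/2}\hat F(t)=1-\sum_jc_je^{q_j(t)}$, where $q_j(t)=\mathrm i\mu_jt-(v_j-v_0)t^2/2$. On $[-1,1]$ we have $|\Phi|\le C\|F\|_1$. Define
$$T_j=\frac{\partial-q_j'}{\max\{1,|\theta_j-\theta_0|\}},\qquad T=T_K^{2^{K-1}}\cdots T_2^2\,T_1.$$
The factors of $T$ remove the exponential terms one after another. Thus $T\Phi=T1$ is a polynomial $P$ of degree less than $2^K$.

Each $T_j$ has the form $\kappa\partial-\lambda(t)$, with $\kappa\in[0,1]$ and $\lambda$ a polynomial of degree at most one whose largest coefficient has modulus $|\lambda|\in[\rho,1]$. If $\lambda\neq0$, such an operator is injective on polynomials, by comparison of degrees. On polynomials of degree less than $2^K$, its least singular value is therefore at least $c|\lambda|^{A'}$, by Łojasiewicz's inequality on $\{0\le\kappa\le1,|\lambda|\le1\}$. It follows that the coefficient norm of $P$ satisfies $\|P\|\ge c\rho^A$.

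Take a fixed smooth function $\chi\ge0$, not identically zero, with support in $(-1,1)$. Integration by parts gives
$$c\|P\|^2\le\int\chi|P|^2=\int\chi\bar P\,T\Phi\le C\|P\|\sup_{[-1,1]}|\Phi|.$$
This proves (6).

b) *Choice of a scale.* Let $\rho_0=\Delta$ and $\rho_{r+1}=c_1\rho_r^A$ with a small $c_1>0$. For some $r\le K$, no component has distance in $[\rho_{r+1},\rho_r)$ from $\theta_0$.

In $f^\circ-f$, replace the components at distance less than $\rho_{r+1}$ by $\varphi_{\theta_0}$. This changes the function by at most $C\rho_{r+1}$ in $L^1$, and $\varphi_{\theta_0}$ receives a coefficient of at least $\epsilon$. By (6), for small $c_1$,
$$\|f^\circ-f\|_1\ge c\epsilon\rho_r^A-C\rho_{r+1}\ge c\epsilon\rho_r^A/2.$$
Finally, $\rho_r\ge c\Delta^{A^K}$. ∎

**Lemma A.5.** (a) *There are $\eta,c>0$ and a list $\mathbf a$, of length bounded in terms of $s$, such that $H_n^2(J)\ge c\,\mathcal E_n(\mathbf a)$ for every $J\in\Omega_s$ that lies in $\Omega_{s-1}$ or outside $\Omega_{s,\eta}$.*

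(b) *Let $k\ge s$. There is an $m$, depending only on $k$, such that for every weak neighborhood $\mathcal N$ of $J_0$ some $c>0$ satisfies $H_n^2(J)\ge c\,\underline{\mathcal E}_n(k,m)$ for all $J\in\Omega_k\setminus\mathcal N$.*

**Proof.** Recall that $\|f_J-f_0\|_1\le2h_i(J)$ at $x_i$.

(a) Put
$$\Delta_i=c_0\prod_{j<j':\ \beta_j\ne\beta_{j'}}\min\{1,|x_i'(\beta_j-\beta_{j'})|\}.$$
For a small $c_0>0$ and $\Delta_i>0$, the open $\Delta_i$-balls around the $s$ pairs $(x_i'\beta_j,\sigma_j^2)$ are disjoint.

Suppose that $J\in\Omega_s$ gives, at $x_i$, weight more than $\pi_j/2$ to the $j$th ball for every $j$. Then each ball contains exactly one cluster of $J$. So $J$ has $s$ clusters and lies in $\Omega_{s,\eta}$, for an $\eta$ that depends only on $J_0$.

For all other $J\in\Omega_s$, Lemma A.4 gives $h_i^2(J)\ge c\Delta_i^{2m}$ at every $i$. Let $\mathbf a$ contain each nonzero difference $\beta_j-\beta_{j'}$, $j<j'$, exactly $m$ times. If there is no such difference, take $\mathbf a=(e)$.

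(b) There is an $\epsilon\in(0,1]$ such that every $J\notin\mathcal N$ gives, for some $j$, mass at most $\pi_j-\epsilon$ to $\{|\beta-\beta_j|<\epsilon,\ |\sigma^2-\sigma_j^2|<\epsilon\}$. Let $a_1,a_2,\ldots$ be the unit vectors in the directions $\beta-\beta_j$ of those clusters of $J$ with $|\beta-\beta_j|\ge\epsilon$. Add copies of $e$ to obtain $k$ vectors. Lemma A.4 applies at $x_i$ with $K=2k$ and $\Delta=\epsilon\prod_l\min\{1,|a_l'x_i|\}$, unless this is zero. Square and sum over $i$. ∎

The construction in the last lemma is based on the classical pairs of measures with equal projections in given directions (see Rényi 1952). It is arranged so that one mixture has fewer clusters than the other.

**Lemma A.6.** *For every list $\mathbf a$ of length $m$ there are $s\le2^m+1$ and a $J_1$ with $s-1$ clusters of variance 1 with the following property. For every $\gamma>0$ there is a $J_0$ with exactly $s$ clusters such that, for all $n$,*
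$$X_n:=\mathbb E_{J_1}e^{2(\ell_n(J_0)-\ell_n(J_1))}=\mathbb E_{J_0}e^{\ell_n(J_0)-\ell_n(J_1)}\le e^{\gamma\mathcal E_n(\mathbf a)}.$$

**Proof.** All variances are 1. The signed measure $\nu=(\delta_0-\delta_{a_1})*\cdots*(\delta_0-\delta_{a_m})$ has total mass zero. It is not zero, because its Fourier transform is not. Choose $\beta^*$ with $\nu\{\beta^*\}>0$.

Let $S$ consist of all subset sums of the $a_l$ together with $\beta^*+e$, and put $s=|S|$. Let $J_1$ be uniform on $S\setminus\{\beta^*\}$, and let $J_0=J_1+\epsilon\nu$. For small $\epsilon>0$ this is a probability distribution with support $S$.

At $x_i$ we have $f_{J_0}-f_{J_1}=\epsilon F_i$, where $F_i$ arises from $\varphi$ by taking successive differences with steps $a_l'x_i$. Use the mean value theorem for the steps of modulus at most 1, and expand the other differences. With $z_\beta=y-x_i'\beta$, this gives
$$|F_i(y)|\le C\prod_l\min\{1,|a_l'x_i|\}\sum_{\beta\in S}e^{C|z_\beta|}\varphi(z_\beta).$$
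Moreover, $f_{J_1}(x_i,y)\ge ce^{-|z_\beta|}\varphi(z_\beta)$ for every $\beta\in S$. For $\beta=\beta^*$ this is due to the cluster at $\beta^*+e$. These constants do not depend on $\epsilon$. Hence
$$X_n=\prod_i\Big(1+\epsilon^2\int F_i^2/f_{J_1}\,dy\Big)\le e^{C\epsilon^2\mathcal E_n(\mathbf a)}.$$
Choose $\epsilon$ small. ∎

**Proof of Theorem 3.2.** a) *Sufficiency.* Let $m(s)$ be at least the list length in Lemma A.5(a), and at least $sm$ for the $m$ of Lemma A.5(b) with $k=s$. Appending copies of $e$ does not change an excitation, so (ii) for length $m(s)$ implies (ii) for shorter lists.

An ML-estimator $\hat J_n$ satisfies $\Lambda_n(\hat J_n)\ge-1$. By Theorem 2.1, $H_n^2(\hat J_n)\le C\log\log n$ with probability tending to one. By (ii) and Lemma A.5(a), $\hat J_n\in\Omega_{s,\eta}$ with probability tending to one. Theorem 2.2 then improves the bound to $H_n^2(\hat J_n)=O_P(1)$.

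The sums in the definition of $\underline{\mathcal E}_n(s,m)$ are continuous in the unit vectors, nondecreasing in $n$, and divergent. By compactness, $\underline{\mathcal E}_n(s,m)\to\infty$. Lemma A.5(b) gives consistency.

b) *Necessity.* Suppose that $\mathcal E_n(\mathbf a)=O(\log\log n)$ along a subsequence. By Lemma A.6, choose $J_0$ and $J_1$ such that $X_n\le(\log n)^{1/400}$ along this subsequence.

By Proposition 2.3, the event
$$\sup_{J\in\Omega_s}\ell_n(J)-\ell_n(J_1)<\tfrac1{100}\log\log n$$
has probability at most $(\log n)^{-1/200}$ under $J_1$. By the Cauchy–Schwarz inequality, its probability under $J_0$ is at most $(X_n(\log n)^{-1/200})^{1/2}$, which tends to zero. By Markov's inequality,
$$P_{J_0}\big(\ell_n(J_0)-\ell_n(J_1)>\tfrac1{200}\log\log n\big)\le X_n(\log n)^{-1/200}\to0.$$
Thus $\Lambda_n(\hat J_n)\ge\frac1{200}\log\log n-1$ with probability tending to one along the subsequence.

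Since $J_0$ has exactly $s$ clusters, some neighborhood of $J_0$ in $\Omega_s$ is contained in $\Omega_{s,\eta}$ for some $\eta>0$. On this neighborhood, $\sup\Lambda_n$ is bounded above in probability by Theorem 2.2. So $\hat J_n$ avoids it with probability tending to one along the subsequence. ∎

**Proof of Corollary 3.3.** By (1) there is an $\eta'\le\eta$ such that a cluster with proportion at least $\eta$ and variance above $1/\eta'$ forces $H_n^2(J)\ge n\eta/8$. By Theorem 2.1, the estimator lies in $\Omega_{k,\eta'}$ with probability tending to one. Theorem 2.2 shows that its $H_n^2$ is $O_P(1)$. As above, $\underline{\mathcal E}_n(k,m)\to\infty$, and Lemma A.5(b) applies. ∎

**Proof of Theorem 4.1.** Assume (ii), and consider the event of Theorem 2.1 for large $n$. A distribution with more than $s$ clusters gains at most $C\log\log n<w_n-1$ over $J_0$, so it is not selected. A distribution with fewer than $s$ clusters has, by Lemma A.5(a),
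$$\Lambda_n(J)\le C\log\log n-c\,\mathcal E_n(\mathbf a)<-kw_n-1,$$
so it is not selected either. Hence, with probability tending to one, $\tilde J_n$ has $s$ clusters and $\Lambda_n(\tilde J_n)\ge-1$. Part a) of the proof of Theorem 3.2 gives consistency.

If (ii) fails, Lemma A.6 provides $J_0$ and $J_1$ with $X_n\le e^{w_n/4}$ along a subsequence. Along it, Markov's inequality gives $\Lambda_n(J_1)\ge-w_n/2$ with probability tending to one. By Theorem 2.1, $\sup_{\Omega_s}\Lambda_n=o_P(w_n)$. So, with probability tending to one along the subsequence, the penalized likelihood of $J_1$ exceeds that of every distribution with $s$ clusters by more than 1. Thus (i) fails. ∎

**Proof of Corollary 4.2.** Combine Theorem 2.1 with Lemma A.5(b). ∎
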